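# Convergence Rate and Limits of the Cyclic Proximal Point Algorithm for Arbitrary Cyclic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase images can be denoised by minimizing a functional which combines a quadratic data term with first and second order absolute cyclic differences. Bergmann, Laus, Steidl and Weinmann proved that a cyclic proximal point algorithm finds a global minimizer of this nonconvex functional, provided that neighboring data values are close and that the regularization parameters and step sizes are small.

We analyze the same algorithm without these assumptions. For all data, all parameters and all non-summable step sizes tending to zero, the iterates converge to a stationary point. The error is at most a constant, which depends on the run, times an explicit weighted mean formed from the step sizes. This rate is optimal for nonincreasing steps, and it is $O(1/k)$ for the steps $\tau/k$ with $\tau>1$. For parameters below a bound independent of the image size, the energy of the limit is within an explicit factor of the minimum. If, in addition, no difference of the data is too close to $\pi$, the limit is the global minimizer. For the first order model with parameters $\alpha_1+\alpha_2<\pi/2$, the algorithm started at the data reaches a strict local minimizer for almost all data. With second order differences this can fail on an open set of data.

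## 1 Introduction

Total variation (TV) denoising goes back to Rudin, Osher and Fatemi [14]. For images with values on the circle $\mathbb S^1$, such as interferometric radar images, the corresponding functionals are not convex. Cremers and Strekalovskiy [8] treated them by convex relaxation and established NP-hardness results. Weinmann, Demaret and Storath [16] proposed to use the cyclic proximal point algorithm (CPPA), whose convergence for convex functions is due to Bertsekas [5] and, in Hadamard spaces, to Bačák [1].

Bergmann, Laus, Steidl and Weinmann [3] introduced second order cyclic differences and applied the CPPA to
$$J(x)=F(x;f)+\alpha\operatorname{TV}_1(x)+\beta\operatorname{TV}_2^{\rm hv}(x)+\gamma\operatorname{TV}_2^{\rm d}(x).$$
Their main result [3, Theorem 4.10] gives convergence to a global minimizer, without a rate. Its hypotheses require in particular that

- neighboring values of the data $f$ differ by less than $\pi/8$,
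- the largest parameter times the sum of the three TV terms of $f$ is less than $(\pi/16)^2$,
- the step sizes are square summable and smaller than $\pi/1920$.

This excludes large jumps, phase vortices and the experiments in [3]. The extension to combined cyclic and linear data [4] again assumes that neighboring data are close. The convergence theory for the general manifold model [2] concerns Hadamard manifolds.

For general nonsmooth nonconvex problems, stationarity of accumulation points is usually obtained from differential inclusions [9, 11, 13]. This approach offers another route to the qualitative part of our first result, but it gives no rate for the iterates. Lai and Song [12] proved that bounded subgradient sequences of locally Lipschitz semialgebraic functions converge for steps of order $1/k$. Chzhen and Schechtman [7] obtained rates for a stationarity measure, with an exponent that deteriorates with the rank of a stratification.

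In this paper we prove the following results for the unmodified CPPA, with any step sizes satisfying $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. The quantity $\Omega\le 2(\alpha_1+\alpha_2)+4(\beta_1+\beta_2+\gamma)$ is defined in Section 5.

1. For all data, parameters and initial values, the iterates converge to a stationary point at a rate $O(\rho_k)$, where $\rho_k$ is given explicitly by the step sizes (Theorem 4.3). No nondegeneracy of the limit is needed. The rate is optimal for every nonincreasing step sequence. The constant depends on the run and is not explicit.
2. If $\Omega<\pi/8$, the energy of the limit is at most $\frac{\pi}{\pi-8\Omega}\min J$ for all data. If all absolute cyclic differences of $f$ that occur in $J$ are smaller than $\pi-4\Omega$, the limit is the unique global minimizer (Theorem 5.2).
3. For the first order model with $\Omega<\pi$, the CPPA started at $f$ converges to a strict local minimizer for almost every $f$ (Theorem 5.3).
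4. For a second order model with arbitrarily small parameters, there is an open set of data for which the limit is not even a local minimizer (Proposition 6.1). Hence global optimality, the conclusion of [3], cannot hold for all data.

Section 2 fixes the model and the algorithm. Section 3 contains an auxiliary estimate in Euclidean space, from which we derive the convergence theorem in Section 4. The limit is studied in Section 5, and the counterexample is given in Section 6. We close with open questions in Section 7.

## 2 Cyclic differences and the cyclic proximal point method

We number the pixels by $i=1,\dots,n$ and represent images by vectors in $\mathbb R^n$, with Euclidean norm $\|\cdot\|$ and unit vectors $e_i$. Let $(r)_{2\pi}\in[-\pi,\pi)$ be the residue of $r$ modulo $2\pi$, and set $\phi(r):=|(r)_{2\pi}|$. For the stencils $w=(-1,1)$, $(1,-2,1)$ and $(-1,1,1,-1)$, the absolute cyclic difference equals $\phi(\langle w,x\rangle)$, see [3, Proposition 2.5]. Therefore
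$$J(x)=\frac12\sum_{i=1}^n\phi(x_i-f_i)^2+\sum_{t\in T}\omega_t\,\phi(\langle a_t,x\rangle).\tag{1}$$
Here $T$ is finite, $a_t\in\mathbb Z^n$ is one of the stencils placed in the image, and $\omega_t>0$ is the corresponding parameter $\alpha_1,\alpha_2,\beta_1,\beta_2$ or $\gamma$. Terms with parameter zero are omitted.

A *representative* of a real number is an element of $[-\pi,\pi]$ congruent to it modulo $2\pi$. It is unique except at odd multiples of $\pi$. By [3, Proposition 3.7 and Theorem 3.5], the proximal mappings with step size $\lambda$ are given modulo $2\pi$ by the *data step*
$$y\mapsto y-\frac{\lambda}{1+\lambda}\,r,\qquad r_i\text{ a representative of }y_i-f_i,\tag{2}$$
and the *difference steps*
$$y\mapsto y-\lambda\omega_t s\,a_t,\qquad s=\operatorname{sgn}(r)\min\Big\{1,\frac{|r|}{\lambda\omega_t\|a_t\|^2}\Big\},\tag{3}$$
where $r$ is a representative of $\langle a_t,y\rangle$.

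Cycle $k=0,1,\dots$ of the CPPA maps $x^k$ to $x^{k+1}$. It applies (2) and then (3) once for every $t\in T$, all with $\lambda=\lambda_k$. We do not reduce the iterates modulo $2\pi$. Unless stated otherwise, the initial value, the choice of representatives and the order of the difference steps in each cycle are arbitrary. The algorithm of [3] starts at $x^0=f$ and treats stencils with disjoint supports simultaneously, so it is a special case.

Throughout the paper we assume
$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\tag{4}$$
and we define
$$\bar\lambda_k:=\sup_{j\ge k}\lambda_j,\qquad\Lambda_k:=\prod_{j<k}(1+\lambda_j),\qquad\rho_k:=\frac1{\Lambda_k}\Big(\bar\lambda_0+\sum_{j<k}\Lambda_j\lambda_j\bar\lambda_j\Big).\tag{5}$$

**Lemma 2.1.**

i) The sequence $\rho_k$ is nonincreasing, tends to zero and satisfies $\rho_k\ge\bar\lambda_k$. The sequence $\Lambda_k\rho_k$ is increasing.

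ii) For $\lambda_k=\tau/(k+1)$, the exact order of $\rho_k$ is $1/k$ if $\tau>1$, $(\log k)/k$ if $\tau=1$, and $k^{-\tau}$ if $0<\tau<1$.

*Proof.* We have $\rho_0=\bar\lambda_0$ and $\rho_{k+1}=(\rho_k+\lambda_k\bar\lambda_k)/(1+\lambda_k)$. Induction gives $\bar\lambda_k\le\rho_{k+1}\le\rho_k$. Since $\Lambda_j\lambda_j=\Lambda_{j+1}-\Lambda_j$ and $\Lambda_k\to\infty$, the numbers $\rho_k$ are weighted means of a null sequence and tend to zero. The monotonicity of $\Lambda_k\rho_k$ is clear from (5). In ii), $\Lambda_k$ has order $k^\tau$, so the summands in (5) have order $j^{\tau-2}$. ∎

## 3 Descent for piecewise linear functions on $\mathbb R^n$

Let $P$ be a finite set and consider
$$\psi(v)=\langle b,v\rangle+\sum_{p\in P}c_p|\langle a_p,v\rangle|,\tag{6}$$
where $a_p\ne0$ and the $c_p$ may have either sign. For this representation and $\varepsilon>0$, let $D_\varepsilon(v)$ be the set of all vectors $b+\sum_pc_p\sigma_pa_p$ with $\sigma_p\in[-1,1]$ and
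$$\sigma_p=\operatorname{sgn}\langle a_p,v\rangle\quad\text{whenever}\quad|\langle a_p,v\rangle|>\varepsilon\|a_p\|.$$
The compact convex set $D:=D_\varepsilon(0)$ does not depend on $\varepsilon$ and contains every $D_\varepsilon(v)$. For $\theta>0$ and $\varepsilon'\ge\varepsilon+\|v-v'\|$, the definition yields
$$D_\varepsilon(v)=D_{\theta\varepsilon}(\theta v),\qquad D_\varepsilon(v)\subset D_{\varepsilon'}(v'),\tag{7}$$
$$|\langle g,v\rangle-\psi(v)|\le2\varepsilon\sum_p|c_p|\,\|a_p\|\qquad\text{for }g\in D_\varepsilon(v).\tag{8}$$

We call $v^0,\dots,v^m$ an *$\varepsilon$-path* if
$$v^{j+1}=v^j-\mu_jg^j,\qquad\mu_j\ge0,\qquad g^j\in D_\varepsilon(v^j),\qquad\|v^{j+1}-v^j\|\le\varepsilon .$$
The next lemma is a piecewise linear counterpart of the diameter estimate in [12]. Its error term does not grow with the length of the path. The inductive proof is in the spirit of the perceptron cycling theorem [6] and of the sensitivity bounds for convex piecewise linear functions in [15].

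**Lemma 3.1.** There exist $\kappa,C>0$, depending only on the representation (6), such that every $\varepsilon$-path satisfies
$$\psi(v^m)-\psi(v^0)+\kappa\|v^m-v^0\|\le C\varepsilon .$$

*Proof.* By scaling we may assume $\varepsilon=1$ and $\|a_p\|=1$. For $k\le l$ set
$$\Phi_\kappa(k,l):=\psi(v^l)-\psi(v^k)+\kappa\|v^l-v^k\|.$$
This quantity is nondecreasing in $\kappa$ and subadditive over consecutive index intervals.

*Step 1: a bound in terms of the endpoints.* Let $\Pi$ be the orthogonal projection onto $V:=\{a_p:p\in P\}^\perp$. Put $|v|_P:=\max_p|\langle a_p,v\rangle|$, with $|v|_\emptyset:=0$. This is a norm on $V^\perp$.

Since $\Pi g^j=\Pi b$, the vector $\Pi(v^l-v^k)$ is a nonpositive multiple of $\Pi b$. Let $\kappa_0:=\|\Pi b\|$ if $\Pi b\neq0$, and $\kappa_0:=1$ otherwise. In both cases
$$\langle\Pi b,v^l-v^k\rangle+\kappa_0\|\Pi(v^l-v^k)\|=0 .$$
Using $\psi(v)=\langle\Pi b,v\rangle+\psi(v-\Pi v)$ and the equivalence of norms on $V^\perp$, we find $C_0>0$ with
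$$\Phi_{\kappa_0}(k,l)\le C_0\big(|v^k|_P+|v^l|_P\big).\tag{9}$$
This proves the lemma for $P=\emptyset$. We continue by induction on $|P|$.

*Step 2: parts of the path far from $V$.* For $p\in P$ and $s=\pm1$, let $\psi_{p,s}$ arise from $\psi$ by replacing $|\langle a_p,v\rangle|$ with $s\langle a_p,v\rangle$. By induction the lemma holds for these finitely many functions with common constants $\kappa_1,C_1$. Put $R:=2C_1/\kappa_1$. Call an index $j$ *outer* if $|v^j|_P>R+2$, and *inner* otherwise. We claim that
$$\Phi_{\kappa_1/2}(k,l)\le C_1\qquad\text{if }k,\dots,l-1\text{ are outer}.\tag{10}$$

Cut $[k,l]$ into consecutive pieces $[k',l']$. Here $l'$ is the first index after $k'$ with $\|v^{l'}-v^{k'}\|\ge R$, or $l'=l$ if there is no such index up to $l$. For a given piece choose $p,s$ with $s\langle a_p,v^{k'}\rangle>R+2$. All points of the piece lie within $R+1$ of $v^{k'}$, so $s\langle a_p,v^j\rangle>1$ on it. Hence the piece is a $1$-path for $\psi_{p,s}$, and $\psi=\psi_{p,s}$ along it. This gives $\Phi_{\kappa_1}(k',l')\le C_1$. For every piece except possibly the last one we even have
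$$\Phi_{\kappa_1/2}(k',l')\le C_1-\kappa_1R/2=0 .$$
Summation proves (10).

*Step 3: the whole path.* Let $\kappa:=\min\{\kappa_0,\kappa_1/2\}$. If there is no inner index, (10) applies. Otherwise let $k$ be the first and $l$ the last inner index. Then $\Phi_\kappa(0,k)\le C_1$ by (10), and $\Phi_\kappa(k,l)\le2C_0(R+2)$ by (9). If $l<m$, we also have $\Phi_\kappa(l,l+1)\le\operatorname{Lip}(\psi)+\kappa$ and $\Phi_\kappa(l+1,m)\le C_1$. Adding these bounds completes the induction. ∎

## 4 Convergence

### 4.1 Local form of the iteration

Fix $z\in\mathbb R^n$. The terms of $J$ which are not smooth at $z$ are indexed by
$$I:=\{i:\phi(z_i-f_i)=\pi\},\quad Z:=\{t:\phi(\langle a_t,z\rangle)=0\},\quad K:=\{t:\phi(\langle a_t,z\rangle)=\pi\}.$$
Put $r_i:=(z_i-f_i)_{2\pi}$ for $i\notin I$, and $s_t:=\operatorname{sgn}(\langle a_t,z\rangle)_{2\pi}$ for $t\notin Z\cup K$. For small $u$ we have exactly
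$$J(z+u)=J(z)+\psi(u)+\tfrac12\|u\|^2,\tag{11}$$
where
$$\psi(u)=\sum_{i\notin I}r_iu_i-\pi\sum_{i\in I}|u_i|+\sum_{t\notin Z\cup K}\omega_ts_t\langle a_t,u\rangle+\sum_{t\in Z}\omega_t|\langle a_t,u\rangle|-\sum_{t\in K}\omega_t|\langle a_t,u\rangle| .$$
This function has the form (6) and depends only on $z$ modulo $2\pi$.

We call $z$ *stationary* if $0\in D$. This means that there are $r_i\in[-\pi,\pi]$ for $i\in I$ and $s_t\in[-1,1]$ for $t\in Z\cup K$ such that
$$r+\sum_{t\in T}\omega_ts_ta_t=0.\tag{12}$$
Equivalently, zero lies in the sum of the Clarke subdifferentials of the terms in (1). If $I=K=\emptyset$, then (12) implies $\psi\ge0$, and $z$ is a strict local minimizer by (11).

Set $L:=\pi\sqrt n+\sum_t\omega_t\|a_t\|$. Both $J$ and $\psi$ are $L$-Lipschitz, and the elements of $D$ have norm at most $L$. All iterates of cycle $k$ lie within $L\lambda_k$ of $x^k$. We write $u^k:=x^k-z$.

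**Lemma 4.1.** There exists $\delta>0$ such that (11) holds for $\|u\|\le2\delta$, and such that $\|u^k\|\le\delta$ and $\lambda_k\le\delta$ imply
$$(1+\lambda_k)u^{k+1}=u^k-\lambda_kg^k+\lambda_k^2h^k,\qquad g^k\in D_{2L\lambda_k}(u^k),\quad\|h^k\|\le L.\tag{13}$$

*Proof.* Write $\lambda=\lambda_k$. For small $\delta$, the vector of representatives in (2) is $u^k+g'$. Here $g_i'=r_i$ for $i\notin I$. For $i\in I$ we have $g'_i=\pm\pi$, with $g_i'=-\pi\operatorname{sgn}u_i^k$ if $u_i^k\ne0$. Let $\hat s_t$ be the factor $s$ used in the step (3) for $t$, and put $g'':=\sum_t\omega_t\hat s_ta_t$. Then
$$u^{k+1}=\frac{u^k-\lambda g'}{1+\lambda}-\lambda g''.$$
This is the identity in (13) with $g^k=g'+g''$ and $h^k=-g''$.

Suppose that $\operatorname{dist}(\langle a_t,x^k\rangle,\pi\mathbb Z)>2L\lambda\|a_t\|$, and let $y$ be the input of the step for $t$. Then $\langle a_t,y\rangle$ lies in the same component of $\mathbb R\setminus\pi\mathbb Z$ as $\langle a_t,x^k\rangle$. Its distance from $\pi\mathbb Z$ exceeds $L\lambda\|a_t\|\ge\lambda\omega_t\|a_t\|^2$. Hence $\hat s_t=\operatorname{sgn}(\langle a_t,x^k\rangle)_{2\pi}$.

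For small $\delta$ this applies to every $t\notin Z\cup K$ and gives $\hat s_t=s_t$. It also applies to those $t\in Z\cup K$ with $|\langle a_t,u^k\rangle|>2L\lambda\|a_t\|$. For these it gives $\hat s_t=\operatorname{sgn}\langle a_t,u^k\rangle$ on $Z$ and the opposite sign on $K$. Thus $g^k\in D_{2L\lambda}(u^k)$. ∎

The quadratic term in (11) is isotropic and $\psi$ is positively homogeneous. Therefore a dilation by $\Lambda_k$ removes the quadratic term from the iteration.

**Lemma 4.2.** There exist $\kappa,C>0$, depending only on $J$ and on $z$ modulo $2\pi$, with the following property. If $k<m$, $\bar\lambda_k\le\delta$ and $\|u^j\|\le\delta$ for $k\le j<m$, then
$$\psi(u^m)+\kappa\|u^m\|\le C\Big(\rho_m+\frac{\Lambda_k}{\Lambda_m}\|u^k\|\Big).\tag{14}$$

*Proof.* For $k\le j\le m$ define
$$v^j:=\Lambda_ju^j-\sum_{i=k}^{j-1}\Lambda_i\lambda_i^2h^i .$$
By (13),
$$v^{j+1}=v^j-\Lambda_j\lambda_jg^j.\tag{15}$$
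Let $B:=\Lambda_m\rho_m$. By (5) and Lemma 2.1 we have $\|v^j-\Lambda_ju^j\|\le LB$ and $\Lambda_j\lambda_j\le\Lambda_j\rho_j\le B$. Hence $\|v^{j+1}-v^j\|\le LB$, and (7) gives
$$g^j\in D_{2L\Lambda_j\lambda_j}(\Lambda_ju^j)\subset D_{3LB}(v^j).$$
So $v^k,\dots,v^m$ is a $3LB$-path. With the constants $\kappa,C'$ of Lemma 3.1 we obtain
$$\psi(v^m)+\kappa\|v^m\|\le3LC'B+(L+\kappa)\Lambda_k\|u^k\| .$$
Replacing $v^m$ by $\Lambda_mu^m$ changes the left-hand side by at most $(L+\kappa)LB$. Division by $\Lambda_m$ yields (14). ∎

### 4.2 The convergence theorem

Since $\psi$ may be negative, (14) alone does not bound $\|u^m\|$. It shows instead that an iterate which is too far from $z$ has lower energy than $z$ and is pushed away from it. This leads to our main result.

**Theorem 4.3.** Let the data $f$, the nonnegative parameters $\alpha,\beta,\gamma$ and the initial value be arbitrary, and let the step sizes satisfy (4). Then the iterates of the CPPA converge to a stationary point $\bar x$ of $J$. There is a constant $C_*$, depending on the run but not on $k$, such that
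$$\|x^k-\bar x\|\le C_*\rho_k,\qquad|J(x^k)-J(\bar x)|\le LC_*\rho_k .$$
The same bounds hold for all iterates within cycle $k$. In particular, for $\lambda_k=\tau/(k+1)$ with $\tau>1$ both errors are $O(1/k)$.

*Proof.* *1. Convergence.* The torus is compact, so there is a cluster point $z$ modulo $2\pi$ with $J(z)=\liminf_kJ(x^k)$. Take $\delta$ and $\kappa$ for this point from Lemmas 4.1 and 4.2, and let $0<\eta\le\min\{\delta,\kappa/2\}$.

Assume that $x^k$ has distance greater than $\eta$ from $z+2\pi\mathbb Z^n$ infinitely often. Let $k$ run through a subsequence along which this distance tends to zero. For each such $k$, form $u^j$ with the point of $z+2\pi\mathbb Z^n$ nearest to $x^k$, and let $m>k$ be the first index with $\|u^m\|>\eta$. For large $k$ we have $\|u^m\|\le\eta+L\bar\lambda_k\le2\eta$. By (11) and (14),
$$J(x^m)-J(z)\le-\kappa\|u^m\|+\tfrac12\|u^m\|^2+o(1)\le-\tfrac12\kappa\eta+o(1).$$
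This contradicts the choice of $z$. Thus $x^k\to z$ modulo $2\pi$. Since $x^{k+1}-x^k\to0$, the sequence converges in $\mathbb R^n$ to a point $\bar x$.

From now on let $z=\bar x$. Choose $k_0$ such that for all $m\ge k_0$
$$\|u^m\|\le\min\{\delta,\kappa/4\},\qquad\bar\lambda_m\le\min\{\delta,\kappa/(4L)\}.$$

*2. Stationarity.* Summing (15) with $k=k_0$ gives
$$\Big\|\sum_{j=k_0}^{m-1}\Lambda_j\lambda_jg^j\Big\|\le\Lambda_{k_0}\|u^{k_0}\|+\Lambda_m\big(\|u^m\|+L\rho_m\big)=o(\Lambda_m).$$
The coefficients on the left add up to $\Lambda_m-\Lambda_{k_0}$. So convex combinations of elements of $D$ tend to zero, and hence $0\in D$.

*3. Rate.* We apply (14) with $k=k_0$ and then (8). Since $1/\Lambda_m\le\rho_m/\rho_0$ and $\lambda_m\le\rho_m$, there is $C_2>0$ with
$$\langle g^m,u^m\rangle\le-\kappa\|u^m\|+C_2\rho_m\qquad\text{for all }m>k_0 .$$
Suppose that for some $m>k_0$
$$\|u^m\|>2C_2\rho_m/\kappa.\tag{16}$$
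Then $\langle g^m,u^m\rangle\le-\frac\kappa2\|u^m\|$. Taking the inner product of (13) with $u^m/\|u^m\|$, we get
$$(1+\lambda_m)\|u^{m+1}\|\ge\|u^m\|+\frac\kappa2\lambda_m-L\lambda_m^2\ge\|u^m\|+\frac\kappa4\lambda_m\ge(1+\lambda_m)\|u^m\| .$$
Hence $\|u^{m+1}\|\ge\|u^m\|$. Since $\rho_{m+1}\le\rho_m$, condition (16) also holds for $m+1$. By induction $\|u^j\|\ge\|u^m\|>0$ for all $j\ge m$, which contradicts $u^j\to0$.

So (16) fails for every $m>k_0$. Enlarging the constant covers the finitely many earlier indices. It also covers the iterates within a cycle, since $L\lambda_k\le L\rho_k$. The remaining claims follow from the Lipschitz continuity of $J$ and Lemma 2.1. ∎

The rate cannot be improved.

**Proposition 4.4.**

i) If $\bar x\not\equiv f$ modulo $2\pi$, then there is $c>0$ such that, for all large $k$, the largest error among the iterates of cycle $k$ is at least $c\lambda_k$. For $\lambda_k=\tau/(k+1)$ with $\tau>1$, this error therefore has exact order $1/k$.

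ii) For every nonincreasing sequence satisfying (4), there are a functional (1), an initial value and $c>0$ such that $\|x^k-\bar x\|=c\rho_k$ for all $k$.

*Proof.* i) The length of the data step is $\lambda_k/(1+\lambda_k)$ times the distance of $x^k$ from $f+2\pi\mathbb Z^n$. This distance has a positive limit. One endpoint of the step has an error of at least half the step length.

ii) Take two pixels, $a=(-1,1)$, $f=a/2$ and a parameter $\alpha>0$ with $2\alpha(1+\lambda_0)<1$. Start at $x^0=f-\alpha(1+\rho_0)a$. We have
$$\frac{1+\rho_k}{1+\lambda_k}+\lambda_k=1+\rho_{k+1},\qquad 1-2\alpha(1+\rho_{k+1})>0 .$$
By induction, $s=1$ in every step (3) and $x^k=f-\alpha(1+\rho_k)a$. ∎

**Remark 4.5.** The rate allows us to recover $\bar x$ exactly from any sufficiently late iterate. For large $k$, the set $Z\cup K$ of $\bar x$ consists of those $t$ with $\operatorname{dist}(\langle a_t,x^k\rangle,\pi\mathbb Z)\le\sqrt{\rho_k}$, and $I$ is found in the same way. Rounding then determines the affine space
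$$\{x:\ \langle a_t,x\rangle=\langle a_t,\bar x\rangle\text{ for }t\in Z\cup K,\ \ x_i=\bar x_i\text{ for }i\in I\},$$
and the remaining signs $s_t$ can be read off from $x^k$. By (12), $\bar x$ is the orthogonal projection of $x^k-(x^k-f)_{2\pi}-\sum_{t\notin Z\cup K}\omega_ts_ta_t$ onto this space. We have no a priori bound on the required $k$.

## 5 Optimality of the limit

We measure the strength of the regularization by
$$\Omega:=\max_i\sum_{t\in T}\omega_t|a_{t,i}|\le2(\alpha_1+\alpha_2)+4(\beta_1+\beta_2+\gamma).$$
The upper bound depends neither on the data nor on the image size.

**Lemma 5.1.** If $x$ is a limit of the CPPA or a global minimizer of $J$, then $\phi(x_i-f_i)\le\Omega$ for all $i$.

*Proof.* By (2) and (3), the numbers $d_k:=\phi(x_i^k-f_i)$ satisfy
$$d_{k+1}-d_k\le\lambda_k\Big(\Omega-\frac{d_k}{1+\lambda_k}\Big).$$
A limit larger than $\Omega$ would contradict (4).

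Now let $x$ be a minimizer with $d:=\phi(x_i-f_i)>0$. Moving $x_i$ by a small amount $\eta$ towards $f_i$ along a shortest arc changes $J$ by at most $(\Omega-d)\eta+\eta^2/2$. Hence $d\le\Omega$. ∎

### 5.1 Global minimizers

We collect the nearly antipodal differences of the data in
$$U:=\{t\in T:\ \phi(\langle a_t,f\rangle)\ge\pi-\Omega\|a_t\|_1\},$$
where $\|a_t\|_1\in\{2,4\}$. Let $\nu$ be the number of pixels which occur in a stencil $a_t$ with $t\in U$.

**Theorem 5.2.** Let $\Omega<\pi$, and let $\bar x$ be the limit of the CPPA for any initial value and any step sizes satisfying (4).

i) We have $J(\bar x)-\min J\le2\Omega^2\nu$, and every global minimizer lies within $4\Omega\sqrt\nu$ of $\bar x$ modulo $2\pi$. In particular, if $U=\emptyset$, then $\bar x$ is the unique global minimizer modulo $2\pi$.

ii) If $\Omega<\pi/8$, then $J(\bar x)\le\dfrac{\pi}{\pi-8\Omega}\min J$ for all data $f$.

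*Proof.* Let $y$ be a global minimizer. By Lemma 5.1 we may shift $\bar x$ and $y$ by elements of $2\pi\mathbb Z^n$ into the box $f+[-\Omega,\Omega]^n$. On this box the data term equals $\frac12\|x-f\|^2$, and (12) reads $\bar x-f+\sum_t\omega_ts_ta_t=0$. Put $w:=y-\bar x$.

For $t\notin U$, the function $\langle a_t,\cdot\rangle$ avoids the odd multiples of $\pi$ on the box. So $\phi(\langle a_t,\cdot\rangle)$ is convex there, and
$$\phi(\langle a_t,y\rangle)-\phi(\langle a_t,\bar x\rangle)\ge s_t\langle a_t,w\rangle .$$
For $t\in U$, the same inequality holds after subtracting $2|\langle a_t,w\rangle|$ on the right, because $\phi$ is $1$-Lipschitz. With $p_i:=\sum_{t\in U}\omega_t|a_{t,i}|$ we conclude that
$$0\ge J(y)-J(\bar x)\ge\tfrac12\|w\|^2-2\|p\|\,\|w\|\ge-2\|p\|^2 .$$
Since $\|p\|^2\le\Omega^2\nu$, this proves i).

For ii) let $W:=\sum_{t\in U}\omega_t$. Then $\|p\|^2\le\Omega\|p\|_1\le4\Omega W$, so $J(\bar x)-J(y)\le8\Omega W$. Every $t\in U$ satisfies $\phi(\langle a_t,y\rangle)\ge\pi-8\Omega$, so $J(y)\ge(\pi-8\Omega)W$. Combining the two bounds gives the claim. ∎

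The condition $U=\emptyset$ allows large jumps and data which cannot be unwrapped. For almost every $f$ it holds once $\Omega$ is small enough. It does not cover all cases of [3, Theorem 4.10], which permits large $\Omega$ for nearly constant data. In those cases Theorem 4.3 adds the rate.

### 5.2 Local minimizers of the first order model

For first order differences we can exclude non-minimizing limits for almost all data, even if $U\neq\emptyset$. After a change of signs, the iteration near its limit preserves the componentwise order. The idea of deducing an almost-everywhere statement from order preservation is familiar from Hirsch's theory of cooperative systems [10].

**Theorem 5.3.** Let $\beta_1=\beta_2=\gamma=0$ and $\Omega<\pi$. Fix step sizes satisfying (4) and the order of the steps, independently of $f$. Start at $x^0=f$ and always use the representative $(\cdot)_{2\pi}$. Then, for Lebesgue almost every $f$, the limit $\bar x$ has no antipodal neighboring values and is a strict local minimizer of $J$.

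*Proof.* Let $I,Z,K$ refer to $\bar x$. Lemma 5.1 gives $I=\emptyset$. By Theorem 4.3 and the observation after (12), it suffices to show that $K=\emptyset$ for almost every $f$. We identify $t$ with the edge $\{i,j\}$ for which $a_t=e_j-e_i$.

*1. Winding numbers.* Every representative in (2) and (3) is obtained by subtracting $2\pi\ell$ for an integer $\ell$, which we call its winding number. With prescribed winding numbers, each step is a continuous piecewise affine function of $(y,f)$. Hence the set of data for which the first $k$ cycles use prescribed winding numbers is a finite Boolean combination of half-spaces. Let $\mathcal N$ be the union of the boundaries of these countably many sets. It is a null set. For $f\notin\mathcal N$ and every $k$, the winding numbers of the first $k$ cycles are constant near $f$.

Consider two runs with data $f$ and $f'$, and let $\Delta=y'-y$ be the difference of corresponding iterates. A step in which both runs use the same winding numbers acts on $\Delta$ as follows.

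(a) A data step replaces $\Delta$ by $(\Delta+\lambda(f'-f))/(1+\lambda)$.

(b) A step for the edge $\{i,j\}$ replaces $\Delta_i$ and $\Delta_j$ by convex combinations of these two numbers. Indeed, $r\mapsto\operatorname{sgn}(r)\min\{\lambda\omega_t,|r|/2\}$ is nondecreasing and $\frac12$-Lipschitz.

*2. Types of runs.* All iterates tend to $\bar x$ and $\lambda_k\to0$. Therefore the following holds from some cycle $k_0$ on.

- The winding numbers of the data step are constant.
- For $t\notin Z\cup K$, the step is the translation by $-\lambda_k\omega_ts_ta_t$.
- For $t\in Z$, the winding number is $\langle a_t,\bar x\rangle/(2\pi)$.
- For $t\in K$, the step adds $\lambda_k\omega_ta_t$ if $\langle a_t,y\rangle\ge\langle a_t,\bar x\rangle$, and subtracts it otherwise.

The *type* of the run consists of the least such $k_0$, the eventual winding numbers of the data step, the sets $Z$ and $K$, the signs $s_t$ for $t\notin Z\cup K$, and the numbers $\langle a_t,\bar x\rangle\in\pi\mathbb Z$ for $t\in Z\cup K$. There are countably many types. Fix an occurring type with $K\ne\emptyset$, and let $E$ be the set of all $f\notin\mathcal N$ of this type. Since the iterates are Borel functions of $f$, the set $E$ is Borel. We show that it is null.

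There is $\xi\in\{\pm1\}^n$ with $\xi_i=\xi_j$ on the edges in $Z$ and $\xi_i=-\xi_j$ on the edges in $K$. To see this, take one limit $\bar x$ of the given type and a pixel $i_0$ in each component of the graph with edge set $Z\cup K$. On that component set $\xi_i:=\cos(\bar x_i-\bar x_{i_0})$.

*3. Comparison of two runs.* Let $f\in E$, and choose $k_1$ with $\Lambda_{k_1}\ge4\Lambda_{k_0}$. For all sufficiently small $\eta>0$, the runs for $f$ and $f':=f+\eta\xi$ use the same winding numbers in the first $k_1$ cycles. Suppose that $f'\in E$ for such an $\eta$, and put $\underline\Delta:=\min_i\xi_i\Delta_i$.

By (a) and (b), we have $\|\Delta\|_\infty\le\eta$ at the start of cycle $k_0$, so $\eta-\underline\Delta\le2\eta$. From then on:

- each data step divides $\eta-\underline\Delta$ by $1+\lambda_k$, by (a);
- the steps for $t\in Z$ do not decrease $\underline\Delta$, by (b);
- the steps for $t\notin Z\cup K$ leave $\Delta$ unchanged.

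In the cycles $k_0,\dots,k_1-1$ the steps for $t\in K$ also leave $\Delta$ unchanged, since their winding numbers agree. Thus $\underline\Delta\ge\eta/2$ at the start of cycle $k_1$.

Now consider a later step for an edge $t=\{i,j\}\in K$, and put $a:=\xi_ie_i+\xi_je_j=\pm a_t$. The step adds $\lambda_k\omega_t\sigma(\langle a,y\rangle)a$, where $\sigma:\mathbb R\to\{\pm1\}$ is nondecreasing and is the same for both runs. If $\underline\Delta>0$, then $\langle a,\Delta\rangle\ge2\underline\Delta>0$. So the step adds a nonnegative multiple of $a$ to $\Delta$ and does not decrease $\underline\Delta$.

By induction, $\underline\Delta\ge\eta/2$ at all later times. In the limit we get $|\langle a_t,\bar x'-\bar x\rangle|\ge\eta$ for $t\in K$. This is impossible for two runs of the same type.

Hence $f+\eta\xi\notin E$ for all small $\eta>0$. On every line with direction $\xi$, each point of $E$ is therefore isolated from the right, so $E$ meets the line in a countable set. By Fubini's theorem, $E$ is a null set. ∎

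The condition $\Omega<\pi$ holds for both purely first order parameter choices in [3, Section 5], where $\Omega=3/2$ and $\Omega=5/4$.

## 6 An example with second order differences

Theorem 5.3 does not extend to the second order model. The following example uses the initial value and the step sizes of the signal experiment in [3].

**Proposition 6.1.** Consider $3\times3$ images with $\alpha_1=\alpha_2=\gamma=0$, parameter $0<\beta_1\le1/11$ on the columns and $\beta_2=2\beta_1$ on the rows. Let $\lambda_k=\pi/(k+1)$ and $x^0=f$, and treat the columns before the rows. Then there is a nonempty open set of data $f$ for which the limit of the CPPA is not a local minimizer of $J$.

*Proof.* Let $w:=(1,-2,1)^{\rm T}$, $\mathbf 1:=(1,1,1)^{\rm T}$ and $Q:=\mathrm{Id}-ww^{\rm T}/6$. The column and row differences of an image $x$ are $x^{\rm T}w$ and $xw$. Let $z$ have the entry $\pi$ at position $(1,2)$ and zeros elsewhere. Then $z^{\rm T}w=(0,\pi,0)^{\rm T}$ and $zw\equiv0$ modulo $2\pi$.

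We take $f=z+\beta_1G$, where $G$ and $q:=G^{\rm T}w$ satisfy
$$q_1,q_3\in(-5,-4),\qquad q_2\in(0,1),\qquad\|QGw\|_\infty<1,\qquad\|G\|<3,$$
with $\|G\|$ the Frobenius norm. These conditions are open, and they hold for $G=wq^{\rm T}/6$ with any such $q$. Writing $x^k=z+\beta_1u^k$, we prove by induction that
$$u^{k+1}=QGQ+\frac{\mu_k}6\,w\mathbf 1^{\rm T},\qquad0<\mu_k\le4\lambda_k.\tag{17}$$

*Data step.* Let $z+\beta_1y$ be its result in cycle $k$. For $k=0$ we have $y=G$. For $k\ge1$, the entries of $u^k-G$ are smaller than $3+4\pi/3<8$ in modulus, so $y=(u^k+\lambda_kG)/(1+\lambda_k)$. Moreover $\lambda_{k-1}/(1+\lambda_k)\le\lambda_k$, since $(k+1)^2\le k(k+1+\pi)$. In both cases $y$ and $p:=y^{\rm T}w$ satisfy
$$|p_1|,|p_3|\le5\lambda_k,\qquad0<p_2\le5\lambda_k,\qquad\|Qyw\|_\infty\le\lambda_k,\qquad QyQ=QGQ.$$

*Column steps.* In units of $\beta_1$, the threshold $\lambda_k\omega_t\|a_t\|^2$ in (3) is $6\lambda_k$. Thus $p_1$ and $p_3$ are set to zero. The middle column has the representative $\beta_1p_2-\pi\le-6\lambda_k\beta_1$, so $p_2$ increases to
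$$3\mu_k:=p_2+6\lambda_k\in(0,11\lambda_k].$$
The result of the three steps is $\tilde y=Qy+\frac16w\,(0,3\mu_k,0)$.

*Row steps.* The entries of $\tilde yw=Qyw-\mu_kw$ are at most $9\lambda_k$ in modulus. We have $9\lambda_k\beta_1<\pi$, and the threshold is now $12\lambda_k$. Hence all row differences are set to zero, that is, $u^{k+1}=\tilde yQ$. Since $(0,3,0)Q=\mathbf 1^{\rm T}$, this proves (17).

Consequently $\bar x=z+\beta_1QGQ$. The direction $H:=-w\mathbf 1^{\rm T}/6$ has column differences $-1$ and row differences $0$. Along $H$ the two outer column terms grow, while the antipodal middle term decreases. The one-sided derivative of $J$ at $\bar x$ in this direction is
$$\langle\bar x-f,H\rangle+\beta_1(1-1+1)=\beta_1\Big(\frac{q_1+q_2+q_3}6+1\Big)<-\frac{\beta_1}6 .$$
So $\bar x$ is not a local minimizer. ∎

## 7 Conclusions

The CPPA for first and second order cyclic TV converges for all data and parameters whenever the step sizes tend to zero and are not summable. Its asymptotic rate is bounded in terms of the step sizes alone, and this bound is optimal for nonincreasing steps. Further assumptions are needed only to decide how good the limit is, and Proposition 6.1 shows that some assumption is unavoidable there.

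We have not determined how the constant in Theorem 4.3 depends on the image size. We also do not know whether Theorem 5.3 remains true for $\Omega\ge\pi$, or for one-dimensional signals with second order differences.
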